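# Gradient Structures for Non-potential Game Dynamics: Obstructions and Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin and Zhou observed that the Fokker–Planck equation of a noisy continuous game is in general not a Wasserstein gradient flow. We study how far this can be strengthened, allowing any energy and any Riemannian metric that is continuous at the stationary density. Payoffs are smooth and all $d$ players have positive noise. Suppose the strategy sets are circles, or intervals across whose endpoints the payoffs reflect smoothly. Then a gradient structure exists if and only if the noise-weighted game is potential. Every other such game has at least $R^{(d+1)/4-o(1)}$ oscillating modes with decay rate at most $R$. On $\mathbb R^d$ with common noise level $\sigma$, a gradient structure for a non-potential game must distort the Wasserstein metric by a factor exponential in $\sigma^{-2}$. Such structures can nevertheless exist. For a small compactly supported perturbation of the drift $-x$ that preserves the Gaussian density, there is one of finite distortion exactly when the perturbation is an even vector field.

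## 1 Introduction

Game dynamics describe how players revise their strategies over time. When each player follows a marginal payoff and is subject to noise, the law of the strategy profile solves a Fokker–Planck equation. For a potential game with equal noise levels, this equation is a Wasserstein gradient flow [3], and the parameterized method of [2] applies to it.

Jin and Zhou [1] developed a parameterized method for games without a potential. Their motivation is Theorem 1 of [1], which says that the equation is then in general not a Wasserstein gradient flow. That theorem excludes one metric. It leaves open whether another metric and another energy restore the gradient structure. On a finite state space they often do: by a theorem of Dietert [4], every small perturbation of a reversible chain with simple spectrum is a gradient flow.

For continuous games the answer depends on the strategy space. Metrics are always required to be continuous at the stationary density. There are three main contributions.

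- On $\mathbb R^d$, for every smooth game with a stationary density, we bound from below the factor by which the metric must differ from the Wasserstein metric. The bound is exponential in the circulation of the drift (Theorem 2).
- On the compact strategy spaces of Section 3.1, no non-potential game has a gradient structure, even up to a small relative error (Corollary 6). This follows from a lower bound on the number of eigenvalues near the edge of the spectrum (Theorem 5), whose exponent is optimal (Proposition 7).
- On $\mathbb R^d$, we construct non-potential games that are gradient flows in metrics arbitrarily close to the Wasserstein metric near equilibrium. Among small compactly supported perturbations preserving the standard Gaussian, parity decides when this happens (Theorem 9).

Section 2 reviews related work and Section 3 gives the definitions. Section 4 proves the lower bounds, Section 5 gives the examples, and Section 6 discusses limitations.

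## 2 Literature Review

Dietert [4] proved that a finite irreducible Markov chain is a gradient flow of some energy exactly when its generator is diagonalizable over $\mathbb R$. Brooks and Maas [5] treat prescribed energies on finite-dimensional manifolds. Proposition 1 adapts their linearization argument. Some regularity at equilibrium is needed, since an ODE with a strict Lyapunov function is always a gradient system away from its equilibria [6]. Non-reversible Fokker–Planck equations are usually written as a gradient flow plus a second term [7].

The eigenvalues of a first-order perturbation of the Laplacian lie asymptotically in a band determined by averages along geodesics [8, 9]. The upper bound in Theorem 5 is an instance of this. Lower bounds are harder. Hitrik and Sjöstrand [10] find eigenvalues at the edge of the band in dimension two, assuming a unique nondegenerate extremal orbit. Anantharaman [11] obtains lower bounds on arithmetic surfaces for sufficiently strong perturbations. We borrow from [11] the use of a trace formula at logarithmic times. Theorem 5 needs no assumption of size, dimension or nondegeneracy.

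The use of parity to keep a spectrum real comes from $\mathcal{PT}$-symmetric quantum mechanics [12, 13]. The discrete Hilbert transform was used for perturbations of the one-dimensional oscillator in [14], and the reduction of smoothing estimates to one variable comes from [15]. Our perturbation is of first order, so it is not bounded by the spectral gaps.

## 3 Preliminaries

### 3.1 Game Dynamics and Potential Games

As in [1], the strategies follow
$$dx_i=\partial_i\Pi_i(x)\,dt+\sigma_i\,dW^{(i)}_t,\qquad i=1,\dots,d,$$
with smooth payoffs $\Pi_i$. We assume $\sigma_i>0$ and use $\sqrt2\,x_i/\sigma_i$ as coordinates. The density then solves $\partial_t\rho=L^*\rho$, where
$$L=\Delta+b\cdot\nabla,\qquad b_i=2\sigma_i^{-2}\partial_i\Pi_i .$$

The strategy space $\mathcal M$ is of one of two kinds.

- **Euclidean case.** Here $\mathcal M=\mathbb R^d$, and we assume that there is a smooth positive stationary probability density $\rho_*$.
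- **Compact case.** Each strategy set is a circle or an interval with reflecting endpoints. Thus $\mathcal M=\mathbb R^d/\mathcal G$, where $\mathcal G$ is generated by a lattice $\Gamma$ and the reflections in the endpoints. We assume that $b$ extends to a smooth $\mathcal G$-equivariant field. This holds if the payoffs extend to smooth invariant functions. Smooth functions on $\mathcal M$ are the smooth invariant functions, and $\rho_*$ always exists.

**Definition 1.** The game is *potential* if $b$ is the gradient of a function on $\mathcal M$.

This says that the weighted payoffs $\Pi_i/\sigma_i^2$ form an exact potential game. For equal noise levels it is the definition in [1].

Put $v=b-\nabla\log\rho_*$, so that $\nabla\cdot(\rho_*v)=0$. For $\rho=\rho_*(1+f)$ the equation becomes
$$\partial_tf=-Af,\qquad A=H+v\cdot\nabla,\qquad H=-\Delta-\nabla\log\rho_*\cdot\nabla .$$

### 3.2 Gradient Structures

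Let $\mathcal T$ be the space of smooth real $f$ that are constant outside a compact set and satisfy $\int f\rho_*=0$. Then $A\mathcal T\subset\mathcal T$.

**Definition 2.** A *regular pair* consists of an energy $\mathcal F(f)$ and inner products $g_f$ on $\mathcal T$, defined for $f\in\mathcal T$ with $\|f\|_\infty$ small. On every finite-dimensional subspace of $\mathcal T$, we require that $\mathcal F$ be $C^1$ and that $g_f$ be continuous at $f=0$. The pair is a *gradient structure* if $g_f(Af,\eta)=d\mathcal F(f)\eta$ for all $f,\eta$.

The Wasserstein norm at $\rho_*$ is
$$\|f\|_W=\sup\Big\{\Big|\int f\varphi\rho_*\Big| : \varphi\in C_c^\infty,\ \int|\nabla\varphi|^2\rho_*\le1\Big\}.$$
The *distortion* of $g$ is the least $\Lambda\in[1,\infty]$ such that a multiple of $g_0$ lies between $\|\cdot\|_W^2$ and $\Lambda\|\cdot\|_W^2$. Inner products are extended to complex functions as Hermitian forms.

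**Proposition 1.** *Let $(\mathcal F,g)$ be a regular pair.*

*(a) If it is a gradient structure, then $A$ is symmetric for $g_0$.*

*(b) Suppose that for all $f,\eta$,*
$$|g_f(Af,\eta)-d\mathcal F(f)\eta|\le\delta\,\|Af\|_{g_f}\|\eta\|_{g_f}.\tag{1}$$
*Then $|\operatorname{Im}\lambda|\le\delta|\lambda|$ for every eigenvalue $\lambda$ of $A$ on $\mathcal T+i\mathcal T$.*

*Proof.* The integral of $d\mathcal F$ around the loop $f(t)=r(\xi\cos t+\eta\sin t)$ vanishes, while
$$\lim_{r\to0}\frac1{\pi r^2}\int_0^{2\pi}g_f(Af,f')\,dt=g_0(A\xi,\eta)-g_0(A\eta,\xi).$$
This proves (a). For (b), let $\xi+i\eta$ be an eigenfunction with $\|\xi\|_{g_0}^2+\|\eta\|_{g_0}^2=1$. The right side equals $-\operatorname{Im}\lambda$. By (1) and the Cauchy–Schwarz inequality, the left side has modulus at most $\delta|\lambda|$. ∎

## 4 Lower Bounds

### 4.1 Distortion of the Wasserstein Metric

The following proof uses the wave packets of Mizohata's necessary condition for Schrödinger equations [16].

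**Theorem 2.** *In the Euclidean case, the distortion of any gradient structure satisfies*
$$\log\Lambda\ \ge\ \sup_{x,y}\int_{[x,y]}v\cdot dl\ \ge\ \frac13\sup_{\triangle}\Big|\oint_{\partial\triangle}b\cdot dl\Big|,$$
*where $\triangle$ ranges over triangles. In particular, for fixed non-potential payoffs and $\sigma_i=\sigma$, we have $\Lambda\ge e^{c/\sigma^2}$ with $c>0$ independent of $\sigma$.*

*Proof.* Assume $\Lambda<\infty$. Fix a unit vector $e$ and $\psi\in C_c^\infty$ with $\int\psi\rho_*=1$. For $a\in C_c^\infty$ and large $k$, put
$$[a]=ae^{ike\cdot x}-\psi\int ae^{ike\cdot x}\rho_*,\qquad Da=2e\cdot\nabla a+(e\cdot\nabla\log\rho_*)a .$$
The integral decays faster than any power of $k$.

Let $\varphi=k^{-2}(a+ik^{-1}Da)e^{ike\cdot x}$. Then $[a]-H\varphi$ has mean zero, is supported in a fixed ball, and is $O(k^{-2})$. The Poincaré inequality on that ball and the identity $\|H\varphi\|_W=\|\nabla\varphi\|_{L^2(\rho_*)}$ give
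$$\|[a]\|_W=k^{-1}\|a\|_{L^2(\rho_*)}+O(k^{-2}).\tag{2}$$

Let the real functions $a_s$, $0\le s\le\ell$, solve $2\partial_sa+Da=(e\cdot v)a$ with $a_0\in C_c^\infty$. Then
$$(A-k^2)(a_se^{ike\cdot x})=(2ik\,\partial_sa_s+Aa_s)e^{ike\cdot x}.$$
By (2), $\partial_s[a_s]=(2ik)^{-1}(A-k^2)[a_s]+O(k^{-2})$ in the norm $\|\cdot\|_W$, hence in the $g_0$-norm. Since $A$ is $g_0$-symmetric, $\|[a_s]\|_{g_0}$ changes by only $O(k^{-2})$. Letting $k\to\infty$ in (2) gives
$$\int a_\ell^2\rho_*\le\Lambda\int a_0^2\rho_* .$$
The function $m=a^2\rho_*$ solves $\partial_sm+e\cdot\nabla m=(e\cdot v)m$. Concentrating $a_0$ at $x$ yields the first inequality with $y=x+\ell e$.

The second holds because $v$ and $b$ have the same circulation. In the original coordinates this circulation is $\sum_i2\sigma_i^{-2}\oint\partial_i\Pi_i\,dx_i$, which gives the last claim. ∎

### 4.2 The Semigroup at Complex Times

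For the rest of Section 4, $\mathcal M$ is compact. For $x,y\in\mathbb R^d$ put
$$S(x,y)=\int_{[x,y]}b\cdot dl,\qquad \beta=\sup_{x,\ \gamma\in\Gamma\setminus\{0\}}\frac{S(x,x+\gamma)}{|\gamma|}.$$
Thus $\beta$ is the largest mean circulation along a closed straight line. Reversing the line shows that $\beta\ge0$.

**Lemma 3.** *The game is potential if and only if $\beta=0$. Moreover, $S(x,y)\le(\beta+\epsilon)|x-y|+C_\epsilon$ for every $\epsilon>0$.*

*Proof.* A potential game has $\beta=0$. Conversely, if $\beta=0$, then all $S(x,x+\gamma)$ vanish. Their Fourier coefficients give $\hat b(k)\cdot\gamma=0$ whenever $k\perp\gamma$. For $k$ in the dual lattice, these $\gamma$ span $k^\perp$. So $\hat b(0)=0$ and $\hat b(k)$ is parallel to $k$, and $b$ is a periodic gradient. Averaging over $\mathcal G/\Gamma$ makes the potential invariant.

For the inequality, divide $\mathbb R^d/\Gamma$ into $n$ cells of diameter at most $\eta<1/2$. Mark the points of $[x,y]$ at integer distance from $x$. Starting at $x$, jump to the last marked point in the current cell, take one further step, and repeat. This divides the segment into at most $n$ jumps and at most $n+1$ pieces of length at most one.

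A nontrivial jump $[p,q]$ has $|q-p|\ge1$ and $|q-p-\gamma|\le\eta$ for some $\gamma\in\Gamma$. Since $b$ is bounded and Lipschitz, $S(p,q)\le(\beta+C\eta)|q-p|$. Sum these bounds and take $\eta$ small. ∎

We use complex times
$$z=\frac1{4(\alpha+i\omega)},\qquad 0<\alpha\le1\le|\omega|,$$
for which $\operatorname{Re}z=4\alpha|z|^2$. The next lemma is Hadamard's construction, with the dependence on $\alpha$ made explicit.

**Lemma 4.** *There are smooth functions $a_k(x,y)$, with $a_0=1$, that are bounded by polynomials in $|x-y|$ and have the following property. For $N\ge3d$ put*
$$q_z(x,y)=(4\pi z)^{-d/2}e^{-|x-y|^2/(4z)+S(x,y)/2}\sum_{k=0}^Nz^ka_k(x,y),$$
*and let $Q_z$ be the operator on $L^2(\mathcal M)$ with kernel $\sum_{T\in\mathcal G}q_z(x,Ty)$. Then, in trace norm,*
$$\|e^{zL}-Q_z\|_1\le C_N|\omega|^{3d-N}e^{C_0/\alpha},$$
*where $C_0$ does not depend on $N$.*

*Proof.* Let $\widetilde L=e^{-S/2}Le^{S/2}$ act in $x$, and let $G_z$ be the factor in front of the sum in $q_z$. Since $(x-y)\cdot\nabla_xS=-b(x)\cdot(x-y)$,
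$$(\partial_z-L)(G_za)=G_z\big(\partial_z+z^{-1}(x-y)\cdot\nabla_x-\widetilde L\big)a .$$
Define
$$a_k(x,y)=\int_0^1s^{k-1}(\widetilde La_{k-1})(y+s(x-y),y)\,ds .$$
Then $(k+(x-y)\cdot\nabla_x)a_k=\widetilde La_{k-1}$, so $(\partial_z-L)q_z=-z^NG_z\widetilde La_N$. All derivatives of $S$ are $O(1+|x-y|)$. By induction, all derivatives of $a_k$ are polynomially bounded. These functions are invariant under the diagonal action of $\mathcal G$.

Let $E_z=(\partial_z-L)Q_z$. Since $Q_zf\to f$ for smooth $f$ as $z\downarrow0$,
$$Q_z-e^{zL}=z\int_0^1e^{(1-s)zL}E_{sz}\,ds .$$
This holds for real $z>0$, and hence for $\operatorname{Re}z>0$ by analyticity.

With $M=\|b\|_\infty$ we have
$$\operatorname{Re}\,z\langle Lf,f\rangle\le-\operatorname{Re}z\,\|\nabla f\|^2+M|z|\,\|\nabla f\|\|f\|\le\frac{M^2}{16\alpha}\|f\|^2 .$$
Hence $\|e^{(1-s)zL}\|\le e^{M^2/(16\alpha)}$.

The operator $(1-\Delta)^{-d}$ is of trace class. So $\|E_{sz}\|_1$ is at most a constant times the supremum of the kernel of $(1-\Delta)^dE_{sz}$. With $r=|x-Ty|$, that kernel is bounded by
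$$C_N|sz|^{N-5d/2}\sum_{T}(1+r)^{C_N}e^{-\alpha r^2+Mr/2}\le C_N'|z|^{N-3d}e^{(M+4)^2/(16\alpha)}.$$
Here we used $(1+r)^{C_N}\le C_N''e^r$ and $\sum_Te^{-r}\le C$. ∎

### 4.3 Non-real Eigenvalues

Let $\lambda_j=p_j+iq_j$ be the eigenvalues of $-L$, with algebraic multiplicity. They are also those of $A$. They satisfy $p_j\ge0$, and the non-real ones come in conjugate pairs. Put
$$N_c(R)=\#\{j: p_j\le R,\ |q_j|>c\sqrt{p_j}\}.$$

**Theorem 5.** *In the compact case, $\limsup_j|q_j|/\sqrt{p_j}=\beta$. For every $0\le c<\beta$,*
$$N_c(R)\ge R^{(d+1)/4-o(1)}\qquad(R\to\infty).$$

*Proof.* **Step 1: estimates.** Orthonormalizing the generalized eigenfunctions in triangular order gives an orthonormal sequence $e_j$ with $\langle-Le_j,e_j\rangle=\lambda_j$. Hence $p_j\ge\frac12\|\nabla e_j\|^2-\frac12M^2$. Jensen's inequality gives
$$\sum_je^{-tp_j}\le e^{tM^2/2}\operatorname{tr}e^{t\Delta/2}\le Ct^{-d/2},\qquad0<t\le1.\tag{3}$$

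Fix $K>0$, let $\Omega\to\infty$, and set $\alpha=1/(16K\log\Omega)$. Then for $t\ge0$,
$$\max_{r\ge0}e^{-\alpha r^2+tr/2}=\Omega^{Kt^2},\quad\text{attained at } r=t/(4\alpha).\tag{4}$$
For $\Omega^{1/2}\le|\omega|\le\Omega$, a large fixed $N$ makes the error in Lemma 4 bounded. By Lemma 3 and (4), for every fixed $n$ and uniformly in $x,y$,
$$\sum_T(1+|x-Ty|)^ne^{-\alpha|x-Ty|^2+S(x,Ty)/2}\le\Omega^{K\beta^2+o(1)} .$$
Consequently, for these $\omega$,
$$\|e^{zL}\|\le\Omega^{d/2+K\beta^2+o(1)},\tag{5}$$
$$F(\omega):=(4\pi z)^{d/2}\operatorname{tr}e^{zL}=\int e^{-i\omega r^2}d\nu(r)+O\big(1+\Omega^{K\beta^2-1/2+o(1)}\big).\tag{6}$$
Here $\nu$ is the positive measure defined by
$$\int\phi\,d\nu=\sum_T\int_{\mathcal M}\phi(|x-Tx|)\,e^{-\alpha|x-Tx|^2+S(x,Tx)/2}dx .$$
Its mass is at most $\Omega^{K\beta^2+o(1)}$.

**Step 2: the upper bound.** Suppose that infinitely many eigenvalues satisfy $q\le-t\sqrt p$ for some $t>\beta$. Choose $K$ with $K(t^2-\beta^2)>d$. For each such eigenvalue choose $\omega=\Omega$ so that $\sqrt p=t\Omega/(2\alpha)$. By (3), these $\Omega$ tend to infinity. We have
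$$\log|e^{-z\lambda}|=\frac{-\alpha p-\omega q}{4(\alpha^2+\omega^2)}\ge(Kt^2-o(1))\log\Omega,$$
which contradicts (5). Thus $\limsup|q_j|/\sqrt{p_j}\le\beta$. It remains to prove the counting bound, which implies the reverse inequality.

**Step 3: an average of the trace is large.** Let $0\le c<\beta$. Choose $0<\theta\le1/2$ with $c_1^2:=c^2/(1-\theta)<\beta^2$. Then choose $K$ with $K(\beta^2-c_1^2)>d+1$, and fix $0<\epsilon<1/4$.

Take $0<t<\beta$ with $K(\beta^2-t^2)<\epsilon$. For some $\gamma\ne0$, the inequality $S(x,x+\gamma)>t|\gamma|$ holds on a nonempty open subset of a fundamental domain. Also $S(x,x+n\gamma)=nS(x,x+\gamma)$. Choose $\ell=n|\gamma|$ within $|\gamma|$ of $t/(4\alpha)$. By (4), for large $\Omega$,
$$\nu(\{\ell\})\ge\Omega^{K\beta^2-\epsilon}.$$

Consider
$$I=\frac1\Omega\int_{\Omega^{1-2\epsilon}\le|\omega|\le\Omega}\Big(1-\frac{|\omega|}\Omega\Big)e^{i\omega\ell^2}F(\omega)\,d\omega .$$
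The Fejér kernel $\Omega^{-1}\int_{-\Omega}^{\Omega}(1-|\omega|/\Omega)e^{i\omega s}d\omega$ is nonnegative and equals one at $s=0$. So the main term of (6), integrated over all $|\omega|\le\Omega$, contributes at least $\nu(\{\ell\})$. The omitted interval contributes at most $2\Omega^{-2\epsilon}$ times the mass of $\nu$. Therefore
$$|I|\ge\tfrac12\Omega^{K\beta^2-\epsilon}.\tag{7}$$

**Step 4: each eigenvalue contributes little.** By Lidskii's theorem, $\operatorname{tr}e^{zL}=\sum_je^{-z\lambda_j}$. Write $I=\sum_jI_j$ accordingly. Let $\mathcal J$ be the set of $j$ with
$$\Omega^{2-4\epsilon}\le p_j\le\Omega^{2+\epsilon},\qquad|q_j|>c\sqrt{p_j}.$$
With $r=2|z|\sqrt{p_j}$ we have $p_j\operatorname{Re}z=\alpha r^2$ and $|e^{-z\lambda_j}|\le e^{-\alpha r^2+|z||q_j|}$. We claim that for $j\notin\mathcal J$,
$$|e^{-z\lambda_j}|\le C\,\Omega^{Kc_1^2}e^{-\theta p_j\operatorname{Re}z}.$$
If $|q_j|\le c\sqrt{p_j}$, this follows from (4). In the other two cases we use $|q_j|\le C(1+\sqrt{p_j})$. If $p_j<\Omega^{2-4\epsilon}$, then $r\le1$. If $p_j>\Omega^{2+\epsilon}$, then $\alpha r\to\infty$ uniformly. The claim follows in both cases. By (3),
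$$\sum_{j\notin\mathcal J}|I_j|\le\Omega^{Kc_1^2+d+o(1)}\le\Omega^{K\beta^2-1+o(1)}.\tag{8}$$

Now let $j\in\mathcal J$, and write $e^{-z\lambda_j}=e^{ip_j/(4\omega)}e^{h(\omega)}$. Step 2 and (4) give $|e^h|\le\Omega^{K\beta^2+o(1)}$. Differentiation gives
$$|h'|\le C(p_j|\omega|^{-3}+|q_j|\omega^{-2})\le C\Omega^{-1+7\epsilon}.$$
The phase $\phi=\omega\ell^2+p_j/(4\omega)$ satisfies $|\phi''|\ge\frac12\Omega^{-1-4\epsilon}$. On each of the two intervals of integration, apply van der Corput's inequality [17]:
$$\Big|\int e^{i\phi}\psi\Big|\le C(\min|\phi''|)^{-1/2}\Big(\sup|\psi|+\int|\psi'|\Big).$$
Taking $\psi=(1-|\omega|/\Omega)(4\pi z)^{d/2}e^h$, we obtain
$$|I_j|\le\Omega^{K\beta^2-(d+1)/2+C_d\epsilon},$$
where $C_d$ depends only on $d$. Together with (7) and (8), this gives
$$N_c(\Omega^{2+\epsilon})\ge|\mathcal J|\ge\tfrac14\Omega^{(d+1)/2-(C_d+1)\epsilon}$$
for all large $\Omega$. Since $\epsilon$ is arbitrary, the proof is complete. ∎

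**Corollary 6.** *In the compact case the following are equivalent:*

1. *the game is potential;*
2. *the Fokker–Planck equation has a gradient structure;*
3. *the spectrum of $L$ is real.*

*If they fail, there is $\delta_*>0$, depending only on $\mathcal M$ and $b$, such that no regular pair satisfies (1) with $\delta<\delta_*$.*

*Proof.* A potential game has the Wasserstein gradient structure [3]. Eigenfunctions of $A$ with nonzero eigenvalue are smooth and have mean zero. So Proposition 1 shows that statement 2 implies statement 3, and gives the last claim with $\delta_*=\sup_{\lambda_j\ne0}|q_j|/|\lambda_j|$. Theorem 5 and Lemma 3 show that statement 3 implies statement 1. ∎

## 5 Examples

### 5.1 Games on Compact Strategy Spaces

The Cournot duopoly of [1, Section 5.1] has payoffs
$$\Pi_1=-x_1^2+4x_1x_2-4x_1x_2^2-1,\qquad\Pi_2(x_1,x_2)=\Pi_1(x_2,x_1).$$
To keep the quantities in $[0,1]$, write $x_i=\sin^2y_i$ and let the players adjust $y_i\in[0,\pi/2]$. This bounded version belongs to the compact case. The weighted mixed derivatives $(4-8x_2)/\sigma_1^2$ and $(4-8x_1)/\sigma_2^2$ differ. By Corollary 6, it has no gradient structure for any positive noise levels.

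The next example shows that the exponent in Theorem 5 cannot be raised.

**Proposition 7.** *Let $d\ge2$, $\mathcal M=(\mathbb R/2\pi\mathbb Z)^d$ and $b=(\cos x_2+\dots+\cos x_d,0,\dots,0)$. Then $\beta=d-1$, and $N_c(R)=O(R^{(d+1)/4})$ for $d-2<c<d-1$.*

*Proof.* We have $|b|\le d-1$, with equality along the $x_1$-axis, so $\beta=d-1$. By separation of variables, the eigenvalues are $k^2+\mu_2+\dots+\mu_d$, where $k\in\mathbb Z$ and each $\mu_j$ is an eigenvalue of $-\partial_y^2-ik\cos y$. These satisfy $\operatorname{Re}\mu_j\ge0$ and $|\operatorname{Im}\mu_j|\le|k|$. An eigenvalue counted by $N_c$ therefore has $k\ne0$ and $|\operatorname{Im}\mu_j|>(c-d+2)|k|$ for every $j$.

Let $\phi$ be an eigenfunction with eigenvalue $\mu$, where $|\mu|/|k|$ is large. It is entire and periodic. Put $\tau=-ik/(2\mu)$ and $w(s)=\phi(s+\tau\sin s)$. The terms of order $k$ cancel, leaving
$$-w''=(\mu+O(|k\tau|))w+O(|\tau|)w'.$$
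Pairing with $w$ gives first $\|w'\|\le C|\mu|^{1/2}\|w\|$, and then
$$|\operatorname{Im}\mu|\le C(k^2/|\mu|+|k||\mu|^{-1/2}).$$
So the counted eigenvalues have $|\mu_j|\le C_c|k|$. The argument for (3), now with $\operatorname{Re}\mu=\|e'\|^2$, shows that there are $O(|k|^{1/2})$ such $\mu_j$. Summing $|k|^{(d-1)/2}$ over $|k|\le\sqrt R$ finishes the proof. ∎

### 5.2 Non-potential Gradient Flows Close to the Wasserstein Metric

Let $\mathcal M=\mathbb R^d$ with $d\ge2$, and let $\rho_*$ be the standard Gaussian density. Consider
$$b=-x+\kappa u,\qquad 0\ne u\in C_c^\infty(\mathbb R^d;\mathbb R^d),\qquad\nabla\cdot(\rho_*u)=0 .\tag{9}$$
Integrating $b_i$ in $x_i$ gives payoffs for this drift. For $\kappa\ne0$ the game is not potential, because $u=\nabla\Phi$ would imply $\int|u|^2\rho_*=0$. An even field, meaning $u(-x)=u(x)$, is given by $u=\rho_*^{-1}(\partial_2\psi,-\partial_1\psi,0,\dots,0)$ for any nonzero odd $\psi\in C_c^\infty$.

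Here $A=H+\kappa V$, where $V=u\cdot\nabla$ is skew-symmetric in $L^2(\rho_*)$ and $\|Vf\|\le C\|H^{1/2}f\|$. The eigenvalues of $H$ are $n=0,1,\dots$, with eigenprojections $P_n$. Let $\mathcal R(\zeta)=(H-\zeta)^{-1}$. Let $\chi$ be the indicator of a cube $[-l,l]^d$, $l\ge1$, that contains the support of $u$.

**Lemma 8.** *Uniformly in complex $\eta$ with $|\eta|=1/4$, we have $\sup_n\|V\mathcal R(n+\eta)\chi\|\le C$ and*
$$\sum_{n\ge0}\Big((n+1)^{1/2}\|\chi\mathcal R(n+\eta)f\|^2+(n+1)^{-1/2}\|V\mathcal R(n+\eta)f\|^2\Big)\le C\|f\|^2 .$$

*Proof.* Multiplication by $\rho_*^{1/2}$ turns $H$ into a sum of copies of $H_1=-\partial^2+x^2/4-1/2$, and turns $\partial_j$ into $\partial_j+x_j/2$.

We first work in one variable. If $(H_1-k)w=F$, the integrable function $|w'|^2+(k+\frac12-\frac{x^2}4)|w|^2$ has derivative $-\frac x2|w|^2-2\operatorname{Re}(F\bar w')$. For $k\ge l^2$ it follows that
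$$\sup_{[-l,l]}\Big(|w'|^2+\frac k2|w|^2\Big)\le\frac12\|xw\|\|w\|+2\int|Fw'| .\tag{10}$$
The normalized Hermite functions $h_m$ have $\|xh_m\|^2=2m+1$. Hence, on $[-l,l]$,
$$|h_m|\le C(m+1)^{-1/4},\qquad|h_m'|\le C(m+1)^{1/4}.\tag{11}$$

Next let $(H_1-k-\eta)w=f$, where $k\in\mathbb Z$, $\|f\|=1$ and $f$ is supported in $[-l,l]$. We claim that $\|w\|_{H^1(-l,l)}\le C$. Pairing the equation with $w$ gives
$$\|w'\|^2+\tfrac14\|xw\|^2\le(k+1)\|w\|^2+\|w\| .$$
Since $\|w\|\le4$, this proves the claim for $k<l^2$. For $k\ge l^2$, (11) gives
$$\|w\|^2\le C\sum_m\frac{(m+1)^{-1/2}}{|m-k-\eta|^{2}}\le Ck^{-1/2},$$
so $\|w'\|+\|xw\|\le Ck^{1/4}$. With $F=\eta w+f$, the right side of (10) is at most $C+2\|w'\|_{L^2(-l,l)}$. The claim follows.

For the term $u_j\partial_j$ of $V$, expand in Hermite functions of the other $d-1$ variables. The claim then gives $\|V\mathcal R(n+\eta)\chi\|\le C$.

Distinct Hermite products of total degree $n$ remain orthogonal after an operator acts on one variable. Each of them also has degree at least $n/d$ in some variable. Grouping them by such a variable and using (11), we get
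$$\|\chi P_n\|\le C(n+1)^{-1/4},\qquad\|VP_n\|\le C(n+1)^{1/4}.$$

Finally, for $s=\pm1/4$ the matrix
$$\Big(\frac{n+1}{m+1}\Big)^s\frac1{m-n-\eta}$$
is bounded on $\ell^2$. Indeed, without the first factor it is a Toeplitz matrix with bounded symbol. The difference has entries at most
$$C\max(n+1,m+1)^{-3/4}\min(n+1,m+1)^{-1/4},$$
and passes Schur's test with weights $(m+1)^{-1/2}$. Apply these two matrices to the Hilbert-space-valued sequences $(m+1)^{1/4}\chi P_mf$ and $(m+1)^{-1/4}VP_mf$. ∎

Let $L_0^2$ denote the mean-zero subspace of $L^2(\rho_*)$.

**Theorem 9.** *For each $u$ in (9) there are $\kappa_0,C>0$ such that the following holds for $0<|\kappa|<\kappa_0$.*

*(a) If $u$ is even, there is a gradient structure with a quadratic energy and a constant metric $g$ satisfying*
$$(1-C|\kappa|)\|f\|_W^2\le g(f,f)\le(1+C|\kappa|)\|f\|_W^2 .$$

*(b) If $u$ is not even, there is no gradient structure for which $g_0$ extends to a continuous inner product on $L^2_0$. In particular, there is none of finite distortion.*

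*Proof.* (a) Since $V=\chi V$, Lemma 8 shows that for small $\kappa$, on all the circles $|\zeta-n|=1/4$,
$$(A-\zeta)^{-1}=\mathcal R-\kappa\mathcal R\chi(1+\kappa V\mathcal R\chi)^{-1}V\mathcal R,$$
with a uniformly bounded middle inverse. Let $P_n^\kappa$ be the Riesz projection of $A$ for the $n$th circle. Integrating, and applying the Cauchy–Schwarz inequality and Lemma 8, gives
$$\sum_n|\langle(P_n^\kappa-P_n)f,h\rangle|\le C|\kappa|\,\|f\|\|h\| .\tag{12}$$

Let $Jf(x)=f(-x)$, so that $J=\sum_n(-1)^nP_n$. Since $u$ is even, $JAJ=H-\kappa V=A^*$. Hence each $JP_n^\kappa$ is self-adjoint. By (12), the series
$$\Xi=\sum_n(-1)^nJP_n^\kappa$$
converges weakly to a real self-adjoint operator with $\|\Xi-1\|\le C|\kappa|$.

All these operators preserve $L_0^2$. On that space $H^{-1}V$ extends to a bounded operator, and
$$A^{-1}=(1+\kappa H^{-1}V)^{-1}H^{-1},\qquad\Xi A^{-1}=(A^*)^{-1}\Xi .$$
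So the compact operator $A^{-1}$ is self-adjoint for the inner product $\langle\Xi\cdot,\cdot\rangle$. Its eigenvalues are positive, because $\operatorname{Re}\langle Af,f\rangle=\|\nabla f\|^2$. Define
$$g(f,h)=\langle\Xi A^{-1}f,h\rangle,\qquad\mathcal F(f)=\tfrac12\langle\Xi f,f\rangle .$$
Then $g(Af,h)=d\mathcal F(f)h$, as required.

To compare the metrics we use the Heinz–Kato inequality [18]. Let $B_1,B_2$ be positive self-adjoint operators on two Hilbert spaces. If $\|Tf\|\le M\|f\|$ and $\|B_2Tf\|\le M\|B_1f\|$ for all $f$, then $\|B_2^{1/2}Tf\|\le M\|B_1^{1/2}f\|$.

Here both $\|f\|_\Xi/\|f\|$ and $\|A^{-1}f\|_\Xi/\|H^{-1}f\|$ equal $1+O(\kappa)$. Apply the inequality to the identity map in both directions. Since $\|f\|_W=\|H^{-1/2}f\|$, this proves (a).

(b) We show that $P_nVP_n\ne0$ for some $n$. Suppose otherwise. For $a\in\mathbb C^d$ let $e_a(x)=e^{a\cdot x-a\cdot a/2}$. Then $P_ne_a$ is homogeneous of degree $n$ in $a$, and
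$$\langle Ve_a,e_a\rangle=e^{|a|^2}\,a\cdot(u*\rho_*)(2\operatorname{Re}a).$$
By our assumption, the average of the left side over $a\mapsto e^{it}a$ vanishes. Its imaginary part shows that $u*\rho_*$ has zero circulation around every ellipse $t\mapsto re\cos t+y\sin t$, where $|e|=1$ and $y\in\mathbb R^d$.

Let $u_o$ be the odd part of $u$. The even part contributes nothing to the circulation, and the odd part contributes equally on the two halves of the ellipse. Letting $r\to\infty$ gives
$$\int_{\mathbb R}e\cdot(u_o*\rho_*)(y+se)\,ds=0\qquad\text{for all }e,y .$$
Thus $e\cdot\hat u_o(\xi)=0$ whenever $e\perp\xi$, so $u_o$ is a gradient. Since also $\nabla\cdot(\rho_*u_o)=0$, we get $u_o=0$, a contradiction.

So some $P_nVP_n$ has an eigenvalue $i\mu$ with $\mu$ real and nonzero. By first-order perturbation theory for a semisimple eigenvalue [19, Chapters II and VII], $A$ has an eigenvalue $n+i\kappa\mu+o(\kappa)$. It is non-real for small $\kappa\ne0$.

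The space $\mathcal T$ is a core for $A$ on $L_0^2$. If $g_0$ extended as stated, Proposition 1(a) would make $A$ symmetric on its whole domain, which excludes this eigenvalue. ∎

**Remark.** By Theorem 2, the order $|\kappa|$ in (a) is optimal. On the densities with $|\rho/\rho_*-1|\le\epsilon\le1/2$, the metric $g$ is within a factor $1+O(|\kappa|+\epsilon)$ of the Wasserstein metric. This set is invariant by the maximum principle.

### 5.3 Quadratic Games

If infinite distortion is allowed, there are explicit examples with no small parameter. They combine a known type of intertwining between Ornstein–Uhlenbeck semigroups [20] with the Gaussian-smoothed Wasserstein metric [21].

**Proposition 10.** *On $\mathbb R^d$ let $b=-Bx$, where $B$ is diagonalizable with positive eigenvalues. There are an invertible matrix $P$ and a covariance matrix $C_*$ such that, with $\mathcal S\rho=(P_\sharp\rho)*\mathcal N(0,C_*)$, the equation is the gradient flow of $\mathrm{KL}(\mathcal S\rho\,|\,\mathcal S\rho_*)$ in the pullback of the Wasserstein metric by $\mathcal S$.*

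*Proof.* Write $PBP^{-1}=D$ with $D$ diagonal, and let $\Sigma$ be the covariance of $P_\sharp\rho_*$. Scale $P$ so that $C_*=D^{-1}-\Sigma$ is positive definite. If $X_0\sim\rho_0$, then $\mathcal S\rho_t$ is the law of $e^{-tD}PX_0$ plus an independent centered Gaussian of covariance
$$\Sigma-e^{-tD}\Sigma e^{-tD}+C_*=e^{-tD}C_*e^{-tD}+D^{-1}(1-e^{-2tD}).$$
Hence $\mathcal S\rho_t$ solves the Fokker–Planck equation with the gradient drift $-Dx$. That equation is the Wasserstein gradient flow of the entropy relative to $\mathcal S\rho_*$.

The map $\mathcal S$ is linear and injective, so the structure pulls back. Its regularity follows from $|\mathcal S(\rho_*f)|\le\|f\|_\infty\mathcal S\rho_*$ and the Gaussian Poincaré inequality. ∎

For example, take $\Pi_1=-\frac12x_1^2-x_1x_2$ and $\Pi_2=-2x_2^2+x_1x_2$. The mixed derivatives have opposite signs, so the game is non-potential for all noise levels. The eigenvalues of $B$ are $(5\pm\sqrt5)/2$, so Proposition 10 applies. Theorem 2 shows that infinite distortion is unavoidable here.

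## 6 Discussion

Theorem 1 of [1] extends from the Wasserstein metric to all regular metrics and energies on the compact strategy spaces considered here. A method for non-potential games on these spaces therefore cannot be obtained by rewriting the equation as such a gradient flow. On $\mathbb R^d$ the extension is false, even for metrics close to the Wasserstein metric near equilibrium. What survives there is the distortion bound of Theorem 2.

These results concern the structure of the Fokker–Planck equation, and they do not bound the error of the scheme in [1]. Theorem 5 does not cover intervals whose payoffs fail to reflect smoothly. Theorem 9 is limited to small perturbations preserving an isotropic Gaussian. A classification for general stationary densities on $\mathbb R^d$ is left open.
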